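# Sketching Log-Transformed Matrices in One Pass over a Shuffled Corpus

Claude

*Autonomous unpublished manuscript*

## Abstract

A corpus defines an $n\times n$ matrix $A$ of co-occurrence counts that is too large to store, and a word embedding is a low rank approximation of $M=\log(1+A)$. How accurate can the embedding be if the corpus is read once, with memory nearly linear in $n$? The best known algorithm loses an additive $\epsilon\|M\|_F^2$. This can be of order $\epsilon n^2$ even when $M$ is almost exactly of rank two, and in worst-case order a nearly quadratic loss is unavoidable.

We show that shuffling the corpus reduces the loss from quadratic to linear in $n$. For every corpus whose sentences arrive in random order, one pass and $n\cdot\mathrm{poly}(k,\log n,1/\epsilon)$ bits give a rank-$k$ matrix with squared error at most $(1+\epsilon)\|M-[M]_k\|_F^2+n\cdot\mathrm{poly}(k,\log n,1/\epsilon)$. The bounds are also polynomial in the sentence length. No incoherence, spectral gap or generative model is assumed. The running time is quasi-polynomial, and becomes polynomial if the additive $n$ is relaxed to $n^{4/3}$. We also prove that an additive term is necessary: purely relative error requires $n^{4/3-o(1)}$ bits even in random order.

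## 1 Introduction

Many large matrices in machine learning are accumulated from a stream of small increments and then transformed entry by entry. Word embedding is the standard example. One scans a corpus, counts how often each pair of words occurs together, takes logarithms, and factorizes the result [LG14]. The factors have $O(nk)$ entries, while the table of counts can have $n^2$.

Without the logarithm, linear sketches give a $(1+\epsilon)$-approximate rank-$k$ factorization in one pass and nearly linear space [CW09]. Liang, Song, Wang, Yang and Yang [LSW+20] studied what can be done for $M=\log(1+|A|)$. They gave a multi-pass algorithm with additive error and asked for a one-pass algorithm. Jiang, Li, Sun, Wang and Woodruff [JLS+21] found one, with squared error
$$\|M-[M]_k\|_F^2+\epsilon\|M\|_F^2 .$$
This guarantee is much weaker than the one for linear sketches. The logarithm makes all nonzero entries comparable, so $\|M\|_F^2$ is roughly the size of the table. The guarantee permits, for instance, discarding a constant fraction of the vocabulary when $\epsilon$ is constant.

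In this paper we show that one pass comes much closer to the offline optimum when the sentences are shuffled, as training data commonly are. Our contributions are:

- **A sketch for the residual.** Given a succinct predictor $L$ of $M$, we approximate $M-L$ in spectral norm with error proportional to $\|M-L\|_F$, down to a floor of about $\sqrt n$. The predictor may have been learned from the same stream (Theorem 4.3).
- **One-pass low rank approximation.** In nearly linear space we achieve error $(1+\epsilon)\|M-[M]_k\|_F^2$ plus a term nearly linear in $n$, for every count matrix (Theorem 5.1). The error is purely relative for Poisson-sampled corpora with enough rare pairs (Corollary 5.3).
- **Lower bounds.** In worst-case order, the same guarantee needs nearly $n^2$ bits (Theorem 6.1). In random order and nearly linear space, an additive error of $n^{1/4-o(1)}$ is necessary (Theorem 6.2).

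**Road Map.** Section 3 defines the problem. Section 4 builds the residual sketch, Section 5 applies it to low rank approximation, and Section 6 states the lower bounds. Complete proofs are in the appendices.

## 2 Related Work

The closest works are [LSW+20], [JLS+21], and the distributed protocols of Woodruff and Zhong [WZ16]. Their additive errors all scale with a norm of the whole matrix $M$. Woodruff and Zhong also prove that relative error is expensive for several other transformations. These papers allow deletions and arbitrary order, which we do not. Theorem 6.1 shows that some assumption on the order is needed to improve their error by a polynomial factor.

Random order is known to help for other streaming problems, such as quantiles [GM09] and the top eigenvector of a matrix given row by row [KW24]. In our setting a random portion of the stream does not reveal any entry of $M$. It reveals thinned counts, whose noise can far exceed the optimal error.

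We use several existing ideas:

- Submatrix sampling at all aspect ratios is used in rank testing [BLWZ19]. Our two searches for dense rectangles are analogues of query algorithms for planted clique [RS20, MAC20].
- We use entrywise sparsification [AM07] and a bound on the spectral norm through rectangle sums [BN04].
- Lemma A.7 is a variant of the noisy power method [HP14] and the randomized range finder [HMT11].
- Our estimator of the logarithm is of Good–Toulmin type [GT56]. The fitting step uses a matching loss [AHW95], and the final selection is Lepski's method [Lep90].
- The first step in the proof of Theorem 6.2 follows [Jay09, BGM+16].

## 3 Preliminaries

**Notation.** Logarithms are natural. We write $\|W\|$, $\|W\|_F$ and $\|W\|_*$ for the spectral, Frobenius and nuclear norms, and $[W]_k$ for a best rank-$k$ approximation. A *position* is a pair $e=(i,j)\in[n]^2$, and a *rectangle* is a set $S\times T$ of positions. For a set $X$ of positions, $W_X$ agrees with $W$ on $X$ and is zero elsewhere. The sum of $W$ over $S\times T$ is $W(S,T)$. We often use that $\|W'\|\le\|W\|$ when $|W'|\le W$ entrywise.

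The notation $\tilde O$ hides only powers of $\log n$, and $C$ denotes a sufficiently large constant. "With high probability" (w.h.p.) means with probability $1-n^{-c}$ for any desired constant $c$. Real numbers are stored with $\mathrm{polylog}(n)$ bits, and we ignore the resulting inverse-polynomial errors.

**Problem Definition.** A *sentence* is a set of at most $w$ distinct positions. A *corpus* is an arbitrary multiset of $m\le\mathrm{poly}(n)$ sentences, and $A_e$ is the number of sentences containing $e$. The case $w=1$ is the usual stream of unit increments. Put
$$M=\log(1+A),\qquad F=\max\{2,\log(1+m)\},\qquad \mathrm{OPT}_k=\|M-[M]_k\|_F^2 .$$
The entries of $M$ lie in $[0,F]$. We assume $k,w,1/\epsilon\le n$, since otherwise our space bound allows storing $A$.

**Problem 3.1** (low rank approximation in random order). The algorithm is given $n$ and $m$, and reads the sentences once, in uniformly random order. It must output the factors of a rank-$k$ matrix $\widehat M$ with
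$$\|M-\widehat M\|_F^2\le(1+\epsilon)\,\mathrm{OPT}_k+\Delta .$$
The probability of success is taken over the order and the algorithm's coins.

## 4 Sketch for the Residual Matrix

### 4.1 Windows and Models

Give each sentence an independent uniform time in $[0,1]$, and sort by time. Cut $[0,1/2]$ into *short windows* of length $t=1/\Theta(\log^3n)$, and call $(1/2,1]$ the *long window*. The algorithm simulates this exactly by drawing the multinomial window sizes. If $Y$ is the count matrix of a window of length $\theta$, then $Y_e\sim\mathrm{Bin}(A_e,\theta)$.

**Definition 4.1** (model). A *$d$-bit model* is a matrix $L\in[0,F]^{n\times n}$ with $L_{ij}=\Phi(a_i,b_j)$, where $a_i,b_j\in\{0,1\}^d$. The polynomial-time decoder $\Phi$ is fixed in advance. The labels $a_i,b_j$ may depend on the stream.

Throughout this section, $L$ is a $d$-bit model, $\gamma\in(0,1)$ is an accuracy parameter, and
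$$R=M-L,\qquad \|R\|_F^2\le E\le n^2F^2,\qquad \nu=\gamma\sqrt E,\qquad p=n/\nu^2 .$$
The bound $E$ is given to the algorithm. Our goal is to approximate $R$ to spectral error about $\nu$.

A window cannot simply replace a pass. If $A$ is the all-ones matrix, then $\mathrm{OPT}_1=0$, yet $\|Y/t-A\|_F^2$ is about $n^2/t$. However, this noise is small in spectral norm. Lemma A.4 bounds it by $O(\sigma\sqrt n)$, where $\sigma=\tilde O(\sqrt{wd})$, simultaneously for every reweighting by a model.

### 4.2 Sketch for the Capped Residual

Let $D_0=Ct^{-1}\log n$ and $D_*=33D_0$. For a short window define
$$\rho_e=\exp(R_e),\qquad \hat\rho_e=(1+Y_e/t)\exp(-L_e),\qquad G_e=\mathbf E\min\{\hat\rho_e,D_*\}-1,$$
where the expectation treats $L$ as fixed. We call $G$ the *capped residual*. For small $R_e$ we have $G_e\approx\rho_e-1\approx R_e$.

Since $\hat\rho$ is affine in the counts, we can multiply it by a vector while the window streams by. The cap is the obstacle: we can apply it only to entries whose counts we store. We therefore subsample at rate $p$, which leaves only about $n/\gamma^2$ entries with large $\rho_e$. Even these cannot all be found amid the noise. We locate the regions where they are concentrated enough to affect the spectral norm, and search only there.

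> **Algorithm 1.** CappedResidual$(L,X,E,\gamma)$
>
> 1. For each $D\in\{16D_0,32D_0,\dots\}$ with $D\le1+m$, find a region $X_D$ by Lemma B.3.
> 2. Form $\Omega$ by keeping each cyclic diagonal of $[n]^2$ independently with probability $p$.
> 3. Let $\mathcal L=\bigcup_D\mathrm{List}(\Omega\cap X_D,D)$, using Lemma B.2.
> 4. Each later short window defines a matrix $\hat G$ supported on $\Omega\setminus X$. There, $\hat G_e=(\min\{\hat\rho_e,D_*\}-1)/p$ if $e\in\mathcal L$, and $\hat G_e=(\hat\rho_e-1)/p$ otherwise.
> 5. Run the power method of Lemma A.7, with a new window for each product, and return the result $\tilde G$.

In the next two theorems, $\Lambda\ge D_*$ is a fixed quantity of order $\mathrm{polylog}(n)$. The space bounds exclude the storage of $L$.

**Theorem 4.2** (approximate capped residual). *Let $X$ be a union of $O(\log^2n)$ rectangles, and suppose $\nu^2\ge\sigma^2n$. Algorithm 1 uses $O(\log n)$ short windows, $\tilde O(n/\gamma^4)$ bits and polynomial time. W.h.p. $\|\tilde G-G_{X^c}\|\le\Lambda\nu$.*

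### 4.3 From the Capped Residual to the Residual

The difference $R-G$ is quadratic in $R$, so it affects the spectral norm only where large residuals are dense. We cover these places by a set $X$ of area $\tilde O(E/\gamma^2)$. Outside $X$ we use Theorem 4.2. Inside $X$ we sample entries and apply an unbiased estimator of $\log(1+A_e)$, which needs only the long window.

**Theorem 4.3** (approximate residual). *Let $h=C\sigma^2\gamma^{-6}\log n$, and suppose $\nu^2\ge nh$. There is a procedure* Residual$(L,E,\gamma)$ *that uses $O(\log n)$ short windows, the long window, and $\tilde O(nh/\gamma^2)$ bits. W.h.p. its output satisfies $\|\tilde R-R\|\le\Lambda\nu$. It runs in time $n^{O(h/\gamma^2)}$, and in polynomial time if $\nu^2\ge n^{4/3}h^2$.*

The proofs are in Appendix B.

## 5 Application to Low Rank Approximation

There is only one long window, so Theorem 4.3 cannot be iterated. We first use the capped residual to learn a model with error $\tilde O(k)\cdot\mathrm{OPT}_k$, or with error at the noise floor. We then sketch its residual once.

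Each entry of $G$ is a known nondecreasing function of the corresponding entry of $M$, which we write as $G=\psi_L(M)$ (Lemma B.1). Let $\Psi_L$ be a convex function with gradient $\psi_L$. Let $\mathrm{clip}$ denote entrywise truncation to $[-1,1]$. The parameters are listed in Table 1 of Appendix C.

> **Algorithm 2.** LowRankApprox$(k,\epsilon)$
>
> *Step 1: Learning a model.* Set $L_0=0$. For $r=0,\dots,r_{\max}-1$:
> 1. Let $\tilde G$ be the output of CappedResidual$(L_r,\emptyset,E_r,\gamma_1)$.
> 2. Find $B_0$ of rank at most $k$ with $\|L_r-B_0\|_F\le3\sqrt{E_r}$.
> 3. By the Frank–Wolfe method, minimize $\Psi_{L_r}(B)-\langle\tilde G,B\rangle$ to within $\gamma_1E_r$, subject to $\|B-B_0\|_*\le8\sqrt{kE_r}$.
> 4. Let $L_{r+1}$ be $L_r+\mathrm{clip}(B-L_r)$, truncated to $[0,F]$.
>
> *Step 2: Sketching the residuals.* In parallel for all $r\le r_{\max}$, let $\tilde M_r$ be $L_r$ plus the output of Residual$(L_r,E_r,\gamma_2)$.
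>
> *Step 3: Computing the solution.* Estimate each $\|\tilde M_r-\tilde M_{r'}\|$ from below, within a factor of 2. Take the largest $r$ whose estimates are at most $2\Lambda\gamma_2\sqrt{E_{r'}}$ for all $r'\le r$. Return $\tilde M=\tilde M_r$ and $\widehat M=[\tilde M]_k$.

A subroutine that fails, or exceeds its space or time bound, returns the zero matrix.

**Theorem 5.1** (one-pass low rank approximation). *For $\epsilon\in(0,1)$ and $k\ge1$ there is $Q=\mathrm{poly}(k,w,\log n,1/\epsilon)$ such that the following holds for every corpus. Algorithm 2 makes one pass in random order, uses $nQ$ bits, and w.h.p. returns a succinct matrix $\tilde M$ and a rank-$k$ matrix $\widehat M$ with*
$$\|M-\tilde M\|^2\le\frac{\epsilon^2}{k}\,\mathrm{OPT}_k+nQ,\qquad \|M-\widehat M\|_F^2\le(1+\epsilon)\,\mathrm{OPT}_k+nQ .$$
*The running time is $n^{Q}$. If $nQ$ is replaced by $n^{4/3}Q$ in the two error bounds, the running time is polynomial and the space is still $nQ$.*

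**Remark 5.2.** The theorem has three immediate uses.

1. The matrix $\tilde M$ is a matrix product sketch. It approximates $MB$ for all $B$ at once, including those chosen after the stream.
2. The smoothed pointwise mutual information matrix, with entries $\log((1+A_{ij})N/(N_iN_j))$, differs from $M$ by a matrix of rank at most two. That matrix is determined by the word counts $N_i$ and their total $N$. Running with $k+2$ gives the same guarantees for it.
3. In parallel we can store $A$ exactly while it has at most $3nQ/\epsilon$ nonzero entries. At the cost of a factor $\tilde O(1/\epsilon)$ in space, the additive error is then at most $\min\{nQ,\epsilon\|M\|_F^2\}$.

The additive term is absorbed once the optimal error per row exceeds $Q/\epsilon$. Sampling noise alone can guarantee this.

**Corollary 5.3** (sampled corpora). *Let $w=1$, and let the $A_e$ be independent Poisson variables with arbitrary polynomially bounded means. Suppose the expected number of entries equal to 1 is at least $n\cdot\mathrm{poly}(k,\log n,1/\epsilon)$, for a suitable polynomial. Then w.h.p. $\|M-\widehat M\|_F^2\le(1+2\epsilon)\,\mathrm{OPT}_k$.*

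## 6 Lower Bounds

In both theorems, $w=1$ and $C_0\ge1$ is any constant. The algorithm knows $m$, may take unlimited time, and may output a matrix $\widehat M$ of any rank.

**Theorem 6.1** (random order is needed). *Let $n\le\Delta\le n^2/100$. A one-pass algorithm that achieves $\|M-\widehat M\|_F^2\le C_0\mathrm{OPT}_2+\Delta$ with probability $9/10$, for every order of insertions, uses $\Omega(n^3/\Delta)$ bits.*

**Theorem 6.2** (an additive term is needed). *Fix $\eta>0$, let $n$ be large, and let $a\in[n]$. A one-pass algorithm that achieves $\|M-\widehat M\|_F^2\le C_0\mathrm{OPT}_3+a/1000$ with probability $9/10$ in random order uses at least $(n/a)^{4/3}n^{-\eta}$ bits.*

The proofs are in Appendix D.

## 7 Conclusions

For one pass in nearly linear space, the additive error of low rank approximation of $\log(1+A)$ is $n^{2-o(1)}$ in worst-case order. In random order it lies between $n^{1/4-o(1)}$ and $n^{1+o(1)}$. We leave open the exact exponent, and whether additive error $n^{1+o(1)}$ is attainable in polynomial time. The polynomial $Q$ has high degree, and we make no claim that the algorithm is practical as stated.

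## Appendix A: Tools

### A.1 Known Results

**Fact A.1** (CountSketch [CCF02]). A linear sketch of $\tilde O(s)$ bits w.h.p. estimates every coordinate of $x\in\mathbb R^{n^2}$ to within $\|x_{-s}\|_2/\sqrt s$. Here $x_{-s}$ omits the $s$ coordinates of largest magnitude.

**Fact A.2** (Frank–Wolfe [Jag13]). Consider a convex function with $D$-Lipschitz gradient on the ball $\|B-B_0\|_*\le\varrho$. After $j$ iterations started at $B_0$, the iterate lies in the ball, satisfies $\mathrm{rank}(B-B_0)\le j$, and is within $O(D\varrho^2/j)$ of the minimum value. Each iteration needs only an approximate top singular pair of the gradient.

**Fact A.3** (Hellinger chain rule [Jay09, FHQR24]). Let $\mathbb P,\mathbb Q$ be the laws of two Markov chains $(V_j)$ with the same initial state and with kernels $\mathbb P_j,\mathbb Q_j$. Their squared Hellinger distance satisfies
$$\mathrm{Hel}^2(\mathbb P,\mathbb Q)\le C\sum_j\mathbf E_{\mathbb P}\,\mathrm{Hel}^2\big(\mathbb P_j(\cdot\mid V_{j-1}),\mathbb Q_j(\cdot\mid V_{j-1})\big).$$

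### A.2 Noise in a Window

By the Chernoff bound, w.h.p. $A_e/2-D_0\le Y_e/t\le2A_e+D_0$ for all positions and all short windows. Since $L\ge0$, every model then satisfies
$$\rho_e/2-D_0\le\hat\rho_e\le2\rho_e+D_0. \tag{1}$$

Put $\kappa=D_*/t$. Call $\chi:\mathbb Z_{\ge0}\to\mathbb R$ *smooth* if $|\chi(y+1)-\chi(y)|\le\kappa/(1+y)$ for all $y$. The next lemma holds for all labels at once, which handles the dependence between the windows and the model. The $O(\log^2n)$ additional label bits record membership in the rectangles of $X$.

**Lemma A.4** (uniform noise bound). *Let $d'=d+C\log^2n$, and fix smooth functions $\chi_{a,b}$ for $a,b\in\{0,1\}^{d'}$. Put $\sigma=C\kappa\sqrt{wd'D_0}$. W.h.p., for every window, all labels $a_i,b_j$, and all $S,T\subseteq[n]$, the matrix $N_{ij}=\chi_{a_i,b_j}(Y_{ij})-\mathbf E\chi_{a_i,b_j}(Y_{ij})$ satisfies*
$$\|N_{S\times T}\|\le\sigma\sqrt{|S|+|T|}. \tag{2}$$

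*Proof.* Let the window have length $\theta\ge t$. Put $Y'_e=\max\{Y_e,\lfloor\theta A_e/2\rfloor\}$ if $A_e\ge D_0$, and $Y'_e=Y_e$ otherwise. By the Chernoff bound, $Y'=Y$ w.h.p., and replacing $Y$ by $Y'$ changes each expectation by at most $\kappa/n$. So it suffices to treat $Y'$.

Changing the time of one sentence containing $e$ changes $\chi(Y'_e)$ by at most $c_e$. Here $c_e=2\kappa/(\theta A_e)$ if $A_e\ge D_0$, and $c_e=\kappa$ otherwise. In both cases $A_ec_e^2\le\kappa^2D_0$. For fixed labels and unit vectors $u,v$,
$$\sum_{\text{sentences }s}\Big(\sum_{(i,j)\in s}|u_iv_j|c_{ij}\Big)^2\le w\sum_{i,j}u_i^2v_j^2A_{ij}c_{ij}^2\le w\kappa^2D_0,$$
where the first step is Cauchy–Schwarz. McDiarmid's inequality gives
$$\Pr[|u^\top Nv|>x]\le2\exp\big(-2x^2/(w\kappa^2D_0)\big).$$
For $|S|+|T|=r$, there are at most $(18n2^{d'})^r$ choices of $S$, $T$, their labels, and $u,v$ in $1/4$-nets. The spectral norm is at most twice the maximum over the nets. A union bound proves (2). ∎

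In Appendices B and C we fix a stream satisfying (1) and (2), for the functions in Lemma B.1 and their restrictions to $X$ and $X^c$. All remaining probabilities there, except in Section C.3, are over the algorithm's fresh coins.

### A.3 Sampling and Cores

The set $\Omega$ is a union of cyclic diagonals, so it can be stored in $n$ bits.

**Lemma A.5** (diagonal sampling). *Fix $W$ with entries of magnitude at most $b$, and with rows and columns of squared norm at most $v$. Fix also $X\subseteq[n]^2$. W.h.p.*
$$\|W_\Omega/p-W\|=\tilde O\big(\sqrt{v/p}+b/p\big),\qquad|\Omega\cap X|\le2p|X|+Cn\log n .$$
*In particular, if $b=\tilde O(1)$ and $p=n/\nu^2\le1$, the first bound is $\tilde O(\nu)$.*

*Proof.* The matrix $W_\Omega/p-W$ is a sum of independent centered matrices, one for each diagonal, each of norm at most $b/p$. Both variance matrices are diagonal, with entries at most $v/p$. Apply the matrix Bernstein inequality [Tro12, Theorem 1.6]. The second claim is the Chernoff bound. For the last, use $v\le nb^2$ and $1/p=\nu^2/n\le F\nu$. ∎

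For $W\in[0,1]^{n\times n}$ and $\alpha,\beta>0$, the *$(\alpha,\beta)$-core* is the largest rectangle within which every row sum is at least $\alpha$ and every column sum is at least $\beta$. It is well defined, because taking unions of row sets and of column sets preserves this property. It may be empty.

For $\Theta\ge1$, a *$\Theta$-pair* is a pair $(\alpha,\beta)=(2^j,\Theta2^{-j})$ with $j\in\mathbb Z$ and $\alpha,\beta\le n$. There are $O(\log n)$ of them.

**Lemma A.6** (removing the cores). *If $X$ contains the core of $W$ for every $\Theta$-pair, then $\|W_{X^c}\|\le3\sqrt\Theta\,(1+\log n)$.*

*Proof.* Cores with $\alpha>n$ or $\beta>n$ are empty. So for every $j\in\mathbb Z$, each nonempty rectangle of $W'=W_{X^c}$ has a row of sum below $\alpha=2^j$ or a column of sum below $\beta=\Theta2^{-j}$. Deleting such lines one at a time gives $W'(S,T)\le\alpha|S|+\beta|T|$. The best choice of $j$ gives $W'(S,T)\le3\sqrt{\Theta|S||T|}$.

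For nonnegative unit vectors $u,v$,
$$u^\top W'v=\int_0^\infty\!\!\int_0^\infty W'(\{i:u_i>x\},\{j:v_j>y\})\,dx\,dy .$$
With $u$ sorted in decreasing order, Cauchy–Schwarz gives
$$\int_0^\infty|\{i:u_i>x\}|^{1/2}dx=\sum_iu_i(\sqrt i-\sqrt{i-1})\le\sqrt{1+\log n}.$$
The same bound holds for $v$, and the lemma follows. ∎

### A.4 Power Method with Changing Matrices

**Lemma A.7.** *Let $H,H_1,\dots,H_{q+1}$ be symmetric $N\times N$ matrices with $\|H_j-H\|\le\eta$, where $q=\lceil\log_2(N+2)\rceil$. Let $\Xi$ be an independent $N\times b$ random sign matrix with $b\ge C(q\|H\|_F^2/\eta^2+\log N)$. If $b\ge N$, take $\Xi=I$ instead. Let $U$ be an orthonormal basis for the range of $H_q\cdots H_1\Xi$. Then w.h.p.*
$$\|UU^\top H_{q+1}-H\|\le(2q+6)\eta .$$

*Proof.* Let $H'$ be the part of $H$ with eigenvalues of magnitude above $\eta$. Put $\Pi=H_q\cdots H_1$ and $\Pi'=(H_q-H')\cdots(H_1-H')$. Then $\|\Pi'\|\le(2\eta)^q$. By telescoping, $\Pi-\Pi'$ has rank at most $q\|H\|_F^2/\eta^2$.

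Let $V$ be an orthonormal basis for the row space of $\Pi-\Pi'$. W.h.p. $V^\top\Xi$ has full row rank and least singular value at least 1 [Ver12, Theorem 5.39]. Since
$$\Pi-\Pi\Xi(V^\top\Xi)^\dagger V^\top=\Pi'\big(I-\Xi(V^\top\Xi)^\dagger V^\top\big)$$
and $\|\Xi\|\le N$, every unit vector $x\perp U$ satisfies $\|\Pi^\top x\|\le(N+1)(2\eta)^q<(4\eta)^q$.

Now take any unit vector $x$ and put $x'=H_jx$. Then $\|x'\|\ge\|Hx\|-\eta$, and
$$\|Hx'\|\ge\langle x',Hx\rangle\ge\|x'\|^2-\eta\|x'\| .$$
So one multiplication lowers the ratio $\|Hx\|/\|x\|$ by at most $2\eta$. If this ratio starts at $(2q+5)\eta$ or more, each of the $q$ factors of $\Pi^\top$ multiplies the length by at least $4\eta$. That is impossible for $x\perp U$. Hence $\|(I-UU^\top)H\|\le(2q+5)\eta$, and the claim follows. ∎

We apply the lemma to nonsymmetric $W$ through the dilation $\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}$, and return the upper right block.

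## Appendix B: Proofs for the Residual Sketch

### B.1 Three Statistics

**Lemma B.1.**

*(a) The function $y\mapsto\min\{(1+y/t)\exp(-\ell),D_*\}$ is smooth for $\ell\ge0$. There are nondecreasing $D_*$-Lipschitz functions $\psi_\ell:\mathbb R\to[-1,D_*]$ with $G_e=\psi_{L_e}(M_e)$ and*
$$|\psi_\ell(z)-(\exp(z-\ell)-1)|\le n^{-10}\qquad\text{for }z\le\ell+1. \tag{3}$$

*(b) Let $P_e=(\exp(-t\rho_e/2)-\exp(-t/2))^2$. It has an unbiased estimator $\hat P_e$ that is a smooth function, determined by $L_e$, of the count in a short window. Moreover,*
$$(t/6)^2\min\{R_e^2,1\}\le P_e\le\min\{R_e^2,1\}. \tag{4}$$

*(c) There is a smooth function $g$ with $|g|=O(F)$ on $[0,m]$ and $\mathbf E\,g(Y_e)=M_e$ in the long window.*

*Proof.* (a) The increment at $y$ is at most $\exp(-\ell)/t$, and it vanishes unless $\exp(-\ell)\le D_*/(1+y)$. This gives smoothness.

For integers $y\ge0$ put
$$\phi(y)=\mathbf E\min\{(1+\mathrm{Bin}(y,t)/t)\exp(-\ell),D_*\}.$$
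Set $\phi(-1)=0$ and interpolate linearly. Binomial averaging preserves monotonicity and concavity. The slope on $[-1,0]$ is $\exp(-\ell)$, and no later slope is larger. So $\phi$ is nondecreasing and concave on $[-1,\infty)$, and $(1+y)\phi'(y)\le\phi(y)\le D_*$. Define $\psi_\ell(z)=\phi(\exp(z)-1)-1$. This function is nondecreasing and $D_*$-Lipschitz.

If $z\le\ell+1$, both integers $y$ adjacent to $\exp(z)-1$ satisfy $(1+y)\exp(-\ell)\le4$. For such $y\ge0$, the uncapped variable is at most $4/t$, and the cap is active with probability at most $n^{-11}$. This proves (3).

(b) For $j=1,2$, let $x_j=jt\exp(-L_e)/2$ and $z_j=1-(1-\exp(-x_j))/t$. Then $z_j\in[0,1]$, and
$$\mathbf E\big[\exp(-x_j)z_j^{Y_e}\big]=\exp(-x_j(1+A_e))=\exp(-jt\rho_e/2).$$
Expanding the square in $P_e$ gives $\hat P_e$. It is smooth because $z^y(1-z)\le1/(1+y)$. The function $r\mapsto\exp(-t\exp(r)/2)$ is monotone and takes values in $[0,1]$. Its derivative has magnitude at most 1 everywhere, and at least $t/6$ on $[-1,1]$. This gives (4).

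(c) Let
$$g(y)=\int_0^1\frac{1-(2z-1)^y}{\log(1/z)}\,dz .$$
In the long window $\mathbf E(2z-1)^{Y_e}=z^{A_e}$, so
$$\mathbf E\,g(Y_e)=\int_0^1\frac{1-z^{A_e}}{\log(1/z)}\,dz=\log(1+A_e).$$
Since $1-z\le\log(1/z)$, we have $|g(y+1)-g(y)|\le2\int_0^1|2z-1|^ydz=2/(1+y)$. Together with $g(0)=0$, this gives the remaining claims. ∎

### B.2 Finding the Large Ratios

Let $\mathcal O_D=\{e:\rho_e\ge D\}$ and $\mathcal O=\mathcal O_3$. Since $R_e\ge1$ on $\mathcal O$, we have $|\mathcal O|\le E$.

**Lemma B.2** (listing). *Let $D\ge16D_0$, and let $\Sigma$ be a set of positions whose membership the algorithm can test. Suppose $s\ge|\Sigma\cap\mathcal O|+2^{10}D_0^2|\Sigma|/D^2$. With one short window and $\tilde O(s)$ bits, w.h.p. we obtain a set with*
$$\Sigma\cap\mathcal O_D\subseteq\mathrm{List}(\Sigma,D)\subseteq\Sigma\cap\mathcal O .$$

*Proof.* Apply Fact A.1 to $\hat\rho_\Sigma$, which is affine in the counts. By (1), $\hat\rho_e\le2D_0\le D/8$ outside $\mathcal O$. So every estimate has error at most $D/16$. Also by (1), $\hat\rho_e\ge7D/16$ on $\mathcal O_D$. Return the positions of $\Sigma$ whose estimate is at least $D/4$. ∎

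The next two lemmas use trials that succeed with probability at least $1/2$. We run $O(\log n)$ independent copies in the same windows, discard those that exceed the stated space or area bound, and take the union of the remaining outputs. W.h.p. at least one copy succeeds.

**Lemma B.3** (covering the large ratios). *Suppose $\nu^2\ge n$ and $D\ge16D_0$. With two short windows and $\tilde O(n/\gamma^2)$ bits, we find a union $X_D$ of $\tilde O(1)$ rectangles with $|X_D|=\tilde O(ED^2/\gamma^2)$. W.h.p. the indicator matrix $W_D$ of $\mathcal O_D\setminus X_D$ has the following properties:*

1. *$\|W_D\|=\tilde O(\nu/D)$.*
2. *All row and column sums of $W_D$ are at most $n/D^2$.*
3. *$W_D=0$ unless $D\nu\le n$.*

*Proof.* Let $K=D^2/\gamma^2$. If $EK\ge n^2$, take $X_D=[n]^2$. Otherwise $D\nu\le n$ and $K<n^2/E\le n$. Put $\Theta=E/K=\nu^2/D^2\ge1$ and $h_0=C\log n$.

*Covering a core.* Fix a $\Theta$-pair $(\alpha,\beta)$. Sample a set $I_0$ of rows at rate $\min\{1,h_0/\beta\}$, and a set $J_0$ of columns at rate $\min\{1,h_0/\alpha\}$. By Markov's inequality, with probability $9/10$,
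$$|I_0||J_0|=\tilde O(nK),\qquad|\mathcal O\cap(I_0\times J_0)|=\tilde O(K),$$
$$|\mathcal O\cap(I_0\times[n])|=\tilde O(E/\beta),\qquad|\mathcal O\cap([n]\times J_0)|=\tilde O(E/\alpha).$$

In the first window, let $I$ and $J$ be the rows and columns occurring in $\mathrm{List}(I_0\times J_0,D)$. Both sets have size $\tilde O(K)$. If $E/\beta\ge n$, put $T=[n]$. Otherwise use the second window, and let $T$ be the columns occurring in $\mathrm{List}(I\times[n],D)$. Define $S$ symmetrically from $J$. Each call to Lemma B.2 needs only $s=\tilde O(n/\gamma^2)$, and $|S||T|=\tilde O(E^2/\Theta)=\tilde O(EK)$.

View $\mathcal O_D$ as a bipartite graph and consider its $(\alpha,\beta)$-core. W.h.p. every core row has a core neighbor in $J_0$, and every core column has a core neighbor in $I_0$. Then $I$ contains all core rows in $I_0$, so $T$ contains all core columns. Likewise $S$ contains all core rows. Add $S\times T$ to $X_D$. Lemma A.6 gives property 1.

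*Covering heavy lines.* Sample a set $J_1$ of columns at rate $\min\{1,h_0D^2/n\}$. With probability $9/10$, $|J_1|=\tilde O(D^2)$, and $[n]\times J_1$ contains $\tilde O(ED^2/n)\le\tilde O(n)$ positions of $\mathcal O$. Add to $X_D$ every full row that occurs in $\mathrm{List}([n]\times J_1,D)$. This adds area $\tilde O(ED^2)$. W.h.p. it covers every row with more than $n/D^2$ positions of $\mathcal O_D$. Doing the same for columns gives property 2. ∎

### B.3 Proof of Theorem 4.2

By Lemma A.5, $|\Omega\cap\mathcal O|=\tilde O(n/\gamma^2)$ and $|\Omega\cap X_D|=\tilde O(nD^2/\gamma^4)$. So Line 3 uses $\tilde O(n/\gamma^4)$ bits, and $|\mathcal L|=\tilde O(n/\gamma^2)$. We can multiply by $\hat G$ and $\hat G^\top$ during a window: the entries outside $\mathcal L$ are affine in the counts, and we store the counts on $\mathcal L$.

Fix a window, and let $Z=(\min\{\hat\rho,D_*\}-1)_{X^c}$. By (2) and Lemma A.5,
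$$\|Z-G_{X^c}\|\le\sigma\sqrt{2n}=O(\nu),\qquad\|Z_\Omega/p-Z\|=\tilde O(\nu).$$

The matrices $\hat G$ and $Z_\Omega/p$ differ only at positions $e\in\Omega\setminus\mathcal L$ with $\hat\rho_e>D_*$. By (1), such a position has $\rho_e>16D_0$. Choose $D$ from Line 1 with $D\le\rho_e<2D$. Then $\hat\rho_e\le5D$. Also $e\notin X_D$, since otherwise $e$ would have been listed. Hence
$$\|\hat G-Z_\Omega/p\|\le\sum_D5D\,\|(W_D)_\Omega/p\|\le\sum_{D\le n/\nu}5D\cdot\tilde O\Big(\frac\nu D+\sqrt{\frac n{D^2p}}+\frac1p\Big)=\tilde O(\nu),$$
where the first step is entrywise domination, the second follows from Lemmas B.3 and A.5, and the last uses $p=n/\nu^2$.

Thus $\|\hat G-G_{X^c}\|=\tilde O(\nu)$ in every window used. These matrices do not depend on the starting matrix $\Xi$. By Lemma B.1(a), $|G_e|\le D_*|R_e|+n^{-10}$, so $\|G\|_F^2=\tilde O(E)$. Lemma A.7 with $b=\tilde O(\gamma^{-2})$ completes the proof. ∎

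### B.4 Finding the Dense Part of the Residual

For small counts, a window cannot tell whether a particular entry is mispredicted. The next lemma therefore uses only sums over many entries.

**Lemma B.4** (covering the dense part). *Under the hypotheses of Theorem 4.3, and within its space and time bounds, three short windows suffice to find a union $X$ of $O(\log^2n)$ rectangles such that $|X|=\tilde O(E/\gamma^2)$ and w.h.p. $\|P_{X^c}\|=\tilde O(\nu)$.*

*Proof.* Put $K=\gamma^{-2}$ and $\Theta=\nu^2=E/K$, so that $h=C\sigma^2K^3\log n$. Put $H=C_1Kh$, where $C_1$ is a large constant and $C$ is large compared with $C_1$. By (4), $P$ has entries in $[0,1]$ and total sum at most $E$.

Fix a $\Theta$-pair $(\alpha,\beta)$. Since $\Theta\ge nh$, we have $\alpha,\beta\ge h$. The core $S^*\times T^*$ of $P$ satisfies $|S^*|\le E/\alpha=K\beta$ and $|T^*|\le K\alpha$. Sample rows $I_0$ at rate $h/\beta$ and columns $J_0$ at rate $h/\alpha$. Put $I^*=S^*\cap I_0$ and $J^*=T^*\cap J_0$. By the Chernoff bound, w.h.p.
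$$|I^*|,|J^*|\le2Kh,\qquad P(i,J^*)\ge h/2\ \ (i\in S^*),\qquad P(I^*,j)\ge h/2\ \ (j\in T^*). \tag{5}$$
By Markov's inequality, with probability $9/10$ we have $|I_0||J_0|=O(nh)$ and
$$P(I_0,J_0)=O(Kh^2),\qquad P([n],J_0)=O(Eh/\alpha),\qquad P(I_0,[n])=O(Eh/\beta). \tag{6}$$
Call $J\subseteq J_0$ a *seed* if $|J|\le H$ and $|J^*\setminus J|\le h/4$. Define seeds $I\subseteq I_0$ in the same way.

*Extending a seed.* Given a seed $J$, store the counts on $[n]\times J$ in a new window, and let
$$S=\{i:\hat P(i,J)\ge h/8\}.$$
Suppose $b$ rows have $|\hat P(i,J)-P(i,J)|>h/16$. Applying (2) to these rows and the all-ones vector on $J$ gives $b(h/16)^2\le\sigma^2(b+H)H$. So $b=O(\sigma^2K^2)\le h/4$.

By (5), $P(i,J)\ge h/4$ for every $i\in S^*$. Therefore
$$|S^*\setminus S|\le h/4,\qquad|S|\le h/4+16P([n],J_0)/h=O(E/\alpha). \tag{7}$$
Symmetrically, a seed $I$ gives a set $T$ with $|T^*\setminus T|\le h/4$ and $|T|=O(E/\beta)$.

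*Finding seeds by search.* Store the counts on $I_0\times J_0$ in the first window. Among $I\subseteq I_0$ and $J\subseteq J_0$ with $|I|+|J|\le H$, maximize
$$\hat P(I,J)-\tfrac h8\,(|I|+|J|).$$
This takes time $n^{O(H)}$. By (2), every feasible pair has $|\hat P(I,J)-P(I,J)|\le\sigma H^{3/2}\le h^2/100$.

The maximum is nonnegative, so (6) gives $|I|+|J|=O(Kh)$ for the maximizer, with a constant independent of $C_1$. Hence $(I\cup I^*,J\cup J^*)$ is feasible. Let $x=|I^*\setminus I|+|J^*\setminus J|$. By (5), passing to the larger pair raises $P(I,J)$ by at least $xh/4$, since each new entry lies on at most two new lines. Maximality gives $xh/4-xh/8\le h^2/50$. So $x\le h/4$, and both $I$ and $J$ are seeds.

*Finding seeds in polynomial time when $\Theta\ge n^{4/3}h^2$.* By symmetry assume $\alpha\ge\beta$, so $\alpha\ge\sqrt\Theta$. Sample columns $J_1$ at rate $\pi=hn/\alpha^2\le1$. Note that $\pi\alpha\ge h$ and
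$$\pi n\cdot\frac h\beta=\frac{n^2h^2}{\alpha\Theta}\le\frac1h .$$
So $I_0\times J_1$ has expected size at most $n$. Store its counts in the first window, and let
$$I=\{i\in I_0:\hat P(i,J_1)\ge\pi\alpha/4\}.$$
W.h.p. $|J_1|\le2\pi n$, and $P(i,J_1)\ge\pi\alpha/2$ for all $i\in S^*$.

Suppose $b$ of all $n$ rows have $|\hat P(i,J_1)-P(i,J_1)|>\pi\alpha/8$. By (2),
$$b(\pi\alpha/8)^2\le\sigma^2(b+2\pi n)\cdot2\pi n .$$
Since $\pi^2\alpha^2=\pi nh$, this gives $b\le\pi n$. These rows do not depend on $I_0$, so $I_0$ avoids all of them with probability at least $1-1/h$. In that case $I\supseteq I^*$ and $|I|\le8P(I_0,J_1)/(\pi\alpha)$. By Markov's inequality the latter is $O(Kh)$ with probability $9/10$, and then $I$ is a seed.

Extend $I$ to $T$. The set $T$ does not depend on $J_0$ and has size $O(K\alpha)$. So w.h.p. $J=T\cap J_0$ has size $O(Kh)$ and is a seed. Extend $J$ to $S$.

*Conclusion.* Let $X$ be the union of the rectangles $S\times T$, each of area $O(EK)$. By (7), $X$ covers all the cores except for $O(h\log n)$ rows and columns. Those lines of $P$ have Frobenius norm $O(\sqrt{nh\log n})=\tilde O(\nu)$. Lemma A.6 bounds the rest by $\tilde O(\nu)$. The space used is $\tilde O(nH)$. ∎

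### B.5 Proof of Theorem 4.3

Find $X$ by Lemma B.4, and then $\tilde G$ by Theorem 4.2. Draw a fresh $\Omega$. In the long window, store the counts on $X\cap\Omega$. By Lemma A.5 there are $\tilde O(n/\gamma^4)$ of them. With $Z=g(Y)-L$, return
$$\tilde R=\tilde G+Z_{X\cap\Omega}/p .$$
The error decomposes as
$$R-\tilde R=(R-G)_{X^c}+(G_{X^c}-\tilde G)+(R-Z)_X+(Z_X-Z_{X\cap\Omega}/p).$$
By (3), $|R_e-G_e|\le R_e^2+n^{-10}$ when $|R_e|\le1$. We always have $|R_e-G_e|\le F+D_*$. Together with (4), this gives $|R_e-G_e|\le\tilde O(1)P_e+n^{-10}$. So the first term has norm $\tilde O(\nu)$ by Lemma B.4. The other three have norm $\tilde O(\nu)$ by Theorem 4.2, by (2) with Lemma B.1(c), and by Lemma A.5, respectively. ∎

## Appendix C: Application to Low Rank Approximation

**Table 1: Parameters.**

| Notation | Choice | Comment |
|---|---|---|
| $\gamma_1$ | $1/(10^5\Lambda^2F^2\sqrt k)$ | accuracy in Step 1 |
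| $\gamma_2$ | $\epsilon\gamma_1/(8\Lambda\sqrt k)$ | accuracy in Step 2 |
| $d$ | $\tilde O(k/\gamma_1)$ | label length |
| $h$ | $C\sigma^2\gamma_2^{-6}\log n$ | as in Theorem 4.3 |
| $E_r$ | $n^2F^2(1-1/(2F))^{2r}$ | target error of $L_r$ |
| $E_{\min}$ | $nh/\gamma_2^2$ | $n^{4/3}h^2/\gamma_2^2$ for polynomial time |
| $r_{\max}$ | $\max\{r:E_r\ge E_{\min}\}$ | at most $O(\log^2n)$ |

If $E_0<E_{\min}$, the zero matrix already satisfies Theorem 5.1. We assume $E_0\ge E_{\min}$.

### C.1 Learning a Model

**Lemma C.1** (one iteration). *If $\|M-L_r\|_F^2\le E_r$ and $E_r\ge\max\{\mathrm{OPT}_k/\gamma_1^2,E_{\min}\}$, then w.h.p. $\|M-L_{r+1}\|_F^2\le E_{r+1}$.*

*Proof.* Write $L,E,\psi,\Psi$ for $L_r,E_r,\psi_{L_r},\Psi_{L_r}$, and put $B^*=[M]_k$. We have $\|L-B^*\|_F\le2\sqrt E$, so an approximate truncated SVD of $L$ supplies $B_0$. Then $\|B^*-B_0\|_*\le5\sqrt{2kE}\le8\sqrt{kE}$, so $B^*$ is feasible. By Theorem 4.2 and the Lipschitz bound on $\psi$,
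$$\|\tilde G-\psi(B^*)\|\le\Lambda\gamma_1\sqrt E+D_*\sqrt{\mathrm{OPT}_k}\le2\Lambda\gamma_1\sqrt E .$$
Therefore
$$\begin{aligned}
\frac1{2D_*}\|\psi(B)-\psi(B^*)\|_F^2&\le\Psi(B)-\Psi(B^*)-\langle\psi(B^*),B-B^*\rangle\\
&\le\gamma_1E+\langle\tilde G-\psi(B^*),B-B^*\rangle\\
&\le33\Lambda\gamma_1\sqrt k\,E,
\end{aligned}$$
where the first step holds for any convex function with $D_*$-Lipschitz gradient, the second is the near-optimality of $B$, and the third uses $\|B-B^*\|_*\le16\sqrt{kE}$.

Also $\|\psi(B^*)-\psi(M)\|_F\le D_*\gamma_1\sqrt E$. By the choice of $\gamma_1$,
$$\|\psi(B)-\psi(M)\|_F\le\sqrt E/(10F).$$
Monotonicity of $\psi_\ell$ and (3) give, for all real $z,z'$,
$$|\mathrm{clip}(z-\ell)-\mathrm{clip}(z'-\ell)|\le3|\psi_\ell(z)-\psi_\ell(z')|+6n^{-10}.$$
Truncation to $[0,F]$ cannot increase the error. So, with $R=M-L$,
$$\|M-L_{r+1}\|_F\le\|R-\mathrm{clip}(R)\|_F+\|\mathrm{clip}(R)-\mathrm{clip}(B-L)\|_F\le\Big(1-\frac1F\Big)\sqrt E+\frac{\sqrt E}{2F},$$
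where the last step uses $|R_e|\le F$. The right side equals $\sqrt{E_{r+1}}$. ∎

### C.2 Proof of Theorem 5.1

*Proof of guarantee.* Let $E^*=\max\{\mathrm{OPT}_k/\gamma_1^2,E_{\min}\}$. Let $r^*$ be the largest $r$ with $E_r\ge E^*$, or $0$ if there is none. Then $E_{r^*}\le2E^*$. By Lemma C.1 and Theorem 4.3, w.h.p.
$$\|\tilde M_r-M\|\le\Lambda\gamma_2\sqrt{E_r}\qquad\text{for all }r\le r^* .$$
So $r^*$ passes the test in Step 3, and the selected index is at least $r^*$. Its own test against $r^*$ gives $\|\tilde M-\tilde M_{r^*}\|\le4\Lambda\gamma_2\sqrt{E_{r^*}}$. Hence
$$\|M-\tilde M\|^2\le50\Lambda^2\gamma_2^2E^*\le\frac{\epsilon^2}k\,\mathrm{OPT}_k+E_{\min}.$$

Put $x=\|M-\widehat M\|_F$ and $y=\sqrt{\mathrm{OPT}_k}$. Expanding $\|\tilde M-\widehat M\|_F^2\le\|\tilde M-[M]_k\|_F^2$ gives
$$x^2-y^2\le2\langle\tilde M-M,\widehat M-[M]_k\rangle\le2\sqrt{2k}\,\|\tilde M-M\|\,(x+y).$$
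Thus $x\le(1+3\epsilon)y+3\sqrt{kE_{\min}}$, and
$$x^2\le(1+O(\epsilon))\,\mathrm{OPT}_k+O(kE_{\min}/\epsilon).$$
Rescaling $\epsilon$ gives both bounds. ∎

*Proof of time and space.* There are $O(\log^2n)$ iterations, each using $O(\log n)$ short windows. Neither count depends on $t$, $k$ or $\epsilon$. So $t=1/\Theta(\log^3n)$ provides enough windows.

By Fact A.2, each matrix $B$ has rank $O(D_*k/\gamma_1)$. An entry $(L_r)_{ij}$ is a fixed function of row $i$ of the left factors and row $j$ of the right factors of these matrices. Hence every $L_r$ is a $d$-bit model with $d=\tilde O(k/\gamma_1)$, and $\sigma^2=\tilde O(wk^{3/2})$. Theorems 4.2 and 4.3 bound the total space by $\tilde O(nh/\gamma_2^2)$, which is at most $nQ$.

Between windows, matrix entries are recomputed on demand. Norms, top singular pairs and rank-$k$ approximations are obtained to inverse-polynomial accuracy by subspace iteration, in polynomial time and $\tilde O(nk)$ further bits. The only step that can take superpolynomial time is the search in Lemma B.4, which the larger value of $E_{\min}$ avoids. ∎

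### C.3 Proof of Corollary 5.3

Let $\mu$ be the expected number of entries equal to 1. Let $M'$ be an independent copy of $M$, with optimal error $\mathrm{OPT}'_k$. A Poisson variable differs from 1 with probability at least $1/2$. So by the Chernoff bound, w.h.p. $\|M-M'\|_F^2=\Omega(\mu)$.

The entries of $M-M'$ are independent and symmetric, and w.h.p. have magnitude $O(\log n)$. Conditioning on the magnitudes and applying the matrix Bernstein inequality gives $\|M-M'\|^2=\tilde O(n)$. Therefore w.h.p.
$$\Big(\sqrt{\mathrm{OPT}_k}+\sqrt{\mathrm{OPT}'_k}\Big)^2\ge\|M-M'\|_F^2-2k\|M-M'\|^2=\Omega(\mu).$$
The two optimal errors are independent and identically distributed, so w.h.p. $\mathrm{OPT}_k=\Omega(\mu)\ge nQ/\epsilon$. Apply Theorem 5.1. ∎

## Appendix D: Proofs of the Lower Bounds

### D.1 Proof of Theorem 6.1

Put $c=\lceil100\Delta/n\rceil$, and form $\lfloor n/c\rfloor$ disjoint groups of $c$ columns. Fix a code of $2^{\Omega(n)}$ binary vectors of length $n$, weight $\lfloor n/2\rfloor$ and pairwise distance at least $n/4$.

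Alice holds one codeword for each group and inserts it into every column of that group. She sends the algorithm's memory to Bob. Bob selects a group and adds $n$ to every entry outside it. The stream length does not depend on their inputs.

Outside Bob's group, every entry of $M$ is within $1/n$ of $\log(1+n)$, so $\mathrm{OPT}_2\le1$. Inside it, two different codewords give matrices at squared distance at least $(\log2)^2nc/4>0.12\,nc$. The allowed error is $C_0+\Delta<0.03\,nc$ for large $n$, so Bob recovers the codeword. The lower bound for Indexing [KNR99] gives $\Omega(n^2/c)=\Omega(n^3/\Delta)$ bits. ∎

### D.2 Proof of Theorem 6.2

We hide $a$ small entries in a nearly constant matrix. The algorithm does not notice them in the first half of the stream, and a few extra updates prevent it from recovering their early counts later.

Assume the claimed bound is at least 1 and that an algorithm violates it. Add a counter of updates to its memory. The total size is then $s\le(n/a)^{4/3}n^{-\eta/2}$.

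**The instance.** We work in a square submatrix whose side is a multiple of $a$ in $[n/3,n)$, and we write $n$ for this side. Partition it into $n^2/a$ *groups*, each consisting of $a$ positions in one row. Put
$$B=\lceil(n/a)^{2/3}\rceil,\qquad\lambda=10^{-6}aB^2/(C_0n^2)=o(1).$$
Each position has $B$ *slots*. Each slot $u$ has an independent uniform time in $[0,1/2]$ and an independent fair bit $b_u$. Its update arrives at that time if $b_u=1$, and at a uniform time in $(1/2,1]$ otherwise. Each position also receives $\mathrm{Poisson}(2\lambda)$ *extra* updates at uniform times. Let $\xi_e\sim\mathrm{Poisson}(\lambda)$ count those in the second half.

Choose a uniform group $\Gamma$. For each $e\in\Gamma$, choose a uniform slot $u_e$ and a fair bit $x_e$. Delete all slot updates of $e$, except that $u_e$ is kept if $x_e=1$. Given the final counts, the order is uniformly random.

To make the stream length known, pad it to $m=n^{10}$ with updates to one position outside the submatrix, again at uniform times. W.h.p. there are $O(n^3)$ other updates. So, up to total variation $o(1)$, the number of padding updates in the first half is an independent $\mathrm{Bin}(m,1/2)$ variable. The padding in the second half is determined by the counter and the other updates in that half.

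**A correct algorithm finds the bits.** Compare $M$ with the matrix that equals $\log(1+B)$ on the submatrix, corrected on $\Gamma$ and at the padding position. This matrix has rank at most 3, so $\mathbf E\,\mathrm{OPT}_3\le6\lambda n^2/B^2$. By Markov's inequality, the algorithm's error is at most $a/500$ with probability at least $0.89$.

Take a uniform $e^*\in\Gamma$, and guess $x_{e^*}$ by comparing $\widehat M_{e^*}$ with $(\log2)/2$. Each wrong guess at a position without extra updates contributes more than $0.12$ to the error. So the guess is wrong with probability at most $0.13+o(1)$. We now show that every guess is wrong with probability at least $1/4-o(1)$.

Cut $[0,1/2]$ into $aB$ equal segments. Condition on the algorithm's coins, the slot times, and the extra and padding updates in the first half. W.h.p. each group has at most $r=O(\log n/\log\log n)$ slots in each segment, and $2^r=n^{o(1)}$. Let $V_j$ be the memory after segment $j$. In the *null* process no updates are deleted, and all bits $b_u$ are fair and independent. All mutual informations below refer to this process.

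**Step 1: The memory does not notice $\Gamma$.** In the first half, the real process is the null process with the bits of $\Gamma$ fixed to some pattern $z$. Let $b_{\Gamma,j}$ denote the bits of $\Gamma$ in segment $j$. By independence,
$$\sum_\Gamma I(b_{\Gamma,j};V_j\mid V_{j-1})\le s .$$
Each value of $b_{\Gamma,j}$ has probability at least $2^{-r}$. So fixing it changes the $j$-th transition kernel by at most $2^rI(b_{\Gamma,j};V_j\mid V_{j-1})$ in expected KL divergence. The same bound holds for squared Hellinger distance. By Fact A.3,
$$\mathbf E_\Gamma\max_z\mathrm{Hel}^2(\mathbb P_{\rm null},\mathbb P_{\Gamma,z})=O\big(2^r\cdot aB\cdot sa/n^2\big)=o(1), \tag{8}$$
where the two laws are those of the sequence $(V_j)$.

**Step 2: One early update is forgotten.** The slot $u=u_{e^*}$ is uniform among all $n^2B$ slots. Let $j$ be its segment. Condition on $u$ and on the slot choices and bits of the other positions of $\Gamma$. Compare two cases:

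- $x_{e^*}=0$;
- $x_{e^*}=1$ and $b_u=1$.

Apart from padding, they differ only by one update in segment $j$.

For $e\notin\Gamma$, let $W_e$ be the sum of the bits of $e$ in segment $j$, minus $\xi_e$. The count of $e$ in the second half is determined by $W_e$ and the bits of the other segments. So the output is the same randomized function, in both cases, of $(V_j,W)$ and those other bits. Given $V_{j-1}$, the pair $(V_j,W)$ is independent of those bits.

Let $\delta_u(v)$ be the total variation distance between the laws of $(V_j,W)$ for $b_u=0$ and $b_u=1$, given $V_{j-1}=v$. Here we maximize over the other bits of $b_{\Gamma,j}$. The two output distributions are within distance $\mathbf E\,\delta_u(V_{j-1})$. By Pinsker's inequality, $\delta_u(v)^2=O(2^rI_u(v))$, where
$$I_u(v)=I\big(b_u;V_j,W\ \big|\ b_{\Gamma,j}\setminus b_u,\ V_{j-1}=v\big).$$

To bound this, split $\xi_e$ into an independent $\mathrm{Poisson}(\lambda/r)$ variable $\zeta$ for each slot of $e$ in segment $j$, plus a remainder. For either value of a bit $b$, we have $b-\zeta=0$ with probability at least $q=(\lambda/r)\exp(-\lambda/r)$. So $W$ can be generated as follows. Erase a random set $\mathcal E$ of the slots of segment $j$, each independently with probability $q$. Then apply a randomized function to $\mathcal E$ and the unerased bits outside $\Gamma$.

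For every fixed $\mathcal E$, independence of the bits gives
$$\sum_{u\in\mathcal E}I(b_u;V_j\mid b_{\mathcal E^c},V_{j-1}=v)\le s .$$
With probability at least $q(1-q)^r\ge q/2$, a given slot $u$ is the only erased slot of its group. Conditioned on this event, its term has expectation at least $I_u(v)$, by data processing. Taking expectations gives
$$\sum_{u\text{ in segment }j}I_u(v)\le2s/q\qquad\text{for every }v .$$
Sum over the $aB$ segments and average over the $n^2B$ slots. Under the null law of the memory states,
$$\mathbf E\,\delta_u(V_{j-1})^2=O\Big(\frac{2^r\cdot aB\cdot rs}{\lambda n^2B}\Big)=O\Big(\frac{2^rrs}{B^2}\Big)=o(1).$$
Since $\delta_u\le1$, (8) shows that $\mathbf E\,\delta_u(V_{j-1})=o(1)$ in the real process as well.

The two cases have probabilities $1/2$ and $1/4$ and require different guesses. On average, their output distributions are within distance $o(1)$. Hence every guess is wrong with probability at least $1/4-o(1)$, a contradiction. ∎
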